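\documentclass[12pt]{article}
\usepackage[a4paper, left=1in, right=1in]{geometry}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\tv}[1]{\left\lVert#1\right\rVert_{\mathrm{TV}}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\title{Matching bounds on the convergence rate of a stabilized adaptive Metropolis algorithm}
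\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the marginal law of the adaptive Metropolis algorithm approaches its target. The algorithm uses the regularized sample covariance, and is stabilized by skipping any update that would push the running second moment above a fixed, sufficiently large ceiling. For smooth targets on $\R^d$ with regular polynomial tails of index $\nu>2$, such as Student's t-distributions, the error after $t$ iterations has order $t^{-\nu/4}$ up to logarithmic factors if $\nu\le4$, and order exactly $1/t$ if $\nu>4$. This holds in total variation and for weak convergence. Every fixed proposal covariance achieves $t^{-\nu/2}$, so learning the covariance costs at least half of the exponent. For classes of smooth targets with Weibull-type or Gaussian-type tails, the error is $O(1/t)$, and it has exactly this order for every proposal scale factor outside a discrete set.
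\end{abstract}

\section{Introduction}

Let $\pi$ be a probability density on $\R^d$ with finite variance. The adaptive Metropolis algorithm of Haario, Saksman and Tamminen \cite{hst} simulates a random-walk Metropolis process $(X_t)_{t\ge0}$ whose proposal covariance is a multiple of the regularized sample covariance of its own past. It is the prototype of adaptive Markov chain Monte Carlo (MCMC). Ergodicity and laws of large numbers are known for it and its stabilized variants under many sets of conditions \cite{am,af,lv,rr,sv}. Much less is known about the speed at which the law of $X_t$ approaches $\pi$.

Brown and Rosenthal \cite{br} proved lower bounds on the error that hold for every adaptation plan. For random-walk Metropolis with uniformly bounded and nondegenerate covariances, on targets with tails like $\exp(-|x|^m)$ and $0<m<1$, their lower bound is $\exp(-ct^{m/(2-m)})$. They asked which adaptation strategies come close to such bounds, and which converge geometrically. A bound valid for all plans is also valid for the plan that never adapts, so it cannot detect an error created by the adaptation itself.

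This paper shows that, for adaptive Metropolis, the error created by the adaptation is the dominant one, and computes its size. We study the algorithm with a ceiling on the running second moment, defined in Section~\ref{sec:prelim}. This keeps the proposal covariances in a compact set, as in \cite{br}. Table~\ref{table} lists the results. They hold in every dimension and from every starting point, and the target need not be symmetric. For polynomial tails of index $\nu>2$, the convergence exponent is $\min(1,\nu/4)$, whereas any fixed covariance achieves $\nu/2$. For lighter tails, and all scale factors outside a discrete set, the algorithm is neither geometric nor close to the lower bound of \cite{br}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Tails of the target & Fixed covariance & Adaptive Metropolis\\
\hline
Polynomial, $2<\nu\le4$ & $O(t^{-\nu/2})$ & between $ct^{-\nu/4}$ and $Ct^{-\nu/4}(\log t)^4$\\
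Polynomial, $\nu>4$ & $O(t^{-\nu/2})$ & $\asymp 1/t$\\
Weibull or Gaussian type & $O(t^{-p})$ for all $p$ & $\asymp 1/t$ off a discrete set of scales\\
\hline
\end{tabular}
\caption{The error at time $t$, in total variation and in the Wasserstein distance for weak convergence. The first two rows require Assumption~\ref{ass:poly} and the last requires Assumption~\ref{ass:light}.}
\label{table}
\end{table}

The change at $\nu=4$ has a simple explanation. An excursion to distance $R$ lasts about $R^2$ iterations and adds about $R^4/t$ to the sample covariance. The larger proposals shorten that same excursion. The process therefore spends too little time at distance $R$, by a relative amount $\min(1,R^4/t)$. The missing mass $R^{-\nu}\min(1,R^4/t)$ is largest at $R=t^{1/4}$ if $\nu<4$, and at bounded $R$ if $\nu>4$.

The main difficulty in a lower bound is to exclude cancellation, because the covariance also changes shape during an excursion. We use two facts about the rank-one update. It never increases the Mahalanobis distance of the current point from the running mean, and the quantity $\det(\gamma)\,x^T\gamma^{-1}x$ is unchanged when a multiple of $xx^T$ is added to $\gamma$. The difficulty in the upper bound is that a step-by-step comparison of two kernels loses a factor equal to the length of the excursion. We replace it by a smoothing estimate that loses only logarithms.

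The closest earlier results, besides \cite{br}, are the following. Andrieu and Atchad\'e \cite{aa} gave upper bounds governed by the adaptation step size under geometric drift conditions. Atchad\'e and Wang \cite{aw} studied rates for samplers driven by an auxiliary chain, and exhibited a two-state example with error of order $1/t$. First-order bias expansions are known for the parameter in stochastic approximation with Markovian noise \cite{ag}. Recent rates for increasingly rare adaptation concern ergodic averages \cite{hlrr,hr}. Rates for fixed kernels on heavy-tailed targets go back to \cite{dfms,fm,jr02,jr07}. We are not aware of an earlier lower bound that identifies the rate of adaptive Metropolis, or of the exponent $\nu/4$. The idea of detecting slow convergence through missing tail mass comes from \cite{br,hairer}, and the comparison with a Bessel process goes back to Lamperti \cite{lamperti}.

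Section~\ref{sec:prelim} defines the algorithm and records its stability properties. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds for $2<\nu\le4$. Section~\ref{sec:first} finds the leading term of the error for $\nu>4$, and Section~\ref{sec:light} treats lighter tails. Section~\ref{sec:discussion} discusses the results, and two supporting lemmas are proved after it.

\section{Preliminaries}
\label{sec:prelim}

We write $|\cdot|$ for the Euclidean and Frobenius norms, $M\cdot M'=\tr(M^TM')$ for matrices, and $\br{x}=(1+|x|^2)^{1/2}$. The semidefinite order is $\preceq$, and $a\wedge b=\min(a,b)$. For a signed measure of mass zero, $\tv{\lambda}=\sup_B|\lambda(B)|$. Let $\W$ be the Wasserstein distance for the metric $|x-y|\wedge1$. It metrizes weak convergence and is at most the total variation distance.

Let $\pi\propto e^{-U}$ and let $\varphi_\gamma$ be the $N(0,\gamma)$ density. With $\mathsf a(x,y)=1\wedge e^{U(x)-U(y)}$, the random-walk Metropolis kernel is
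\[
P_\gamma g(x)=g(x)+\int \mathsf a(x,x+z)\,[g(x+z)-g(x)]\,\varphi_\gamma(z)\,dz .
\]
It is $\pi$-reversible. The symbol $\partial$ denotes the gradient in the symmetric matrix $\gamma$, and $\partial P^k_\gamma$ means $\partial(P^k_\gamma)$. Since $\gamma\mapsto\varphi_\gamma$ is smooth in $L^1$, the map $\gamma\mapsto P_\gamma^k(x,\cdot)$ is continuously differentiable in total variation, uniformly in $x$.

Fix a scale factor $h>0$, a regularization $\epsilon>0$, a ceiling $K>\int|x|^2\pi(dx)$, and step sizes $\eta_t=(t+1)^{-r}$ with $0<r\le1$. The running moments lie in the compact convex set
\[
\Theta=\{\theta=(\mu,S):\ S\succeq\mu\mu^T,\ \tr S\le K\}.
\]
Put $\Sigma(\theta)=S-\mu\mu^T$ and $\Gamma(\theta)=h(\Sigma(\theta)+\epsilon I)$. Then $\Y=\Gamma(\Theta)$ is a compact convex set of positive definite matrices.

\begin{definition}
The \textit{adaptive Metropolis process} starts from any fixed $X_0=x_0$ and $\theta_0\in\Theta$. Write $\Gamma_t=\Gamma(\theta_t)$ and $\Sigma_t=\Sigma(\theta_t)$. For $t\ge1$, given the history $\F_{t-1}$, draw $X_t\sim P_{\Gamma_{t-1}}(X_{t-1},\cdot)$ and set
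\[
\theta_t=(1-\eta_t)\theta_{t-1}+\eta_t\,(X_t,X_tX_t^T)
\]
if this point lies in $\Theta$. Otherwise the update is \textit{skipped} and $\theta_t=\theta_{t-1}$.
\end{definition}

The choice $r=1$ gives the sample covariance and is the case shown in Table~\ref{table}. Skipping is a standard stabilization rule \cite[Remark 15]{lv}. Let $\A^{(t)}$ be the law of $X_t$. Let $\theta_*=(\mu_*,S_*)$ be the first two moments of $\pi$, with $\Sigma_*=\Sigma(\theta_*)$ and $\Gamma_*=\Gamma(\theta_*)$. Positive constants $c,C$ may depend on the target, the fixed parameters and $x_0$, and are uniform over $\Theta$ and $\Y$.

If the update is not skipped, then with $v=X_t-\mu_{t-1}$,
\begin{equation}
X_t-\mu_t=(1-\eta_t)v,\qquad \Sigma_t=(1-\eta_t)(\Sigma_{t-1}+\eta_tvv^T).
\label{eq:update}
\end{equation}
In all cases, $|\theta_t-\theta_{t-1}|+|\Gamma_t-\Gamma_{t-1}|\le C\eta_t\br{X_t}^2$. We will also use the standard telescoping identity
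\begin{equation}
\A^{(t)}-\E P^n_{\Gamma_{t-n}}(X_{t-n},\cdot)=\sum_{k=1}^{n-1}\E\left[(P^k_{\Gamma_{t-k}}-P^k_{\Gamma_{t-k-1}})(X_{t-k},\cdot)\right],\qquad 1\le n\le t.
\label{eq:telescope}
\end{equation}
It holds because $\E[P^k_{\Gamma_{s-1}}(X_s,\cdot)\mid\F_{s-1}]=P^{k+1}_{\Gamma_{s-1}}(X_{s-1},\cdot)$.

\begin{definition}
A \textit{monotone drift condition of order $\beta>1$} holds if there is a function $V_\theta(x)\ge1$, continuous in $(\theta,x)$ and tending to infinity with $|x|$ uniformly in $\theta$, such that
\[
P_{\Gamma(\theta)}V_\theta^\beta\le V_\theta^\beta-cV_\theta^{\beta-1}+C
\]
and $V_t\le V_t^-$ for all $t\ge1$. Here $V_t=V_{\theta_t}(X_t)$ and $V_t^-=V_{\theta_{t-1}}(X_t)$.
\end{definition}

The next lemma follows from familiar drift and coupling arguments \cite{jr02,rr}. Its proof is at the end of the paper.

\begin{lemma}
\label{lem:stability}
Assume a monotone drift condition of order $\beta$.
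\begin{enumerate}
\item[(a)] $\tv{P^k_{\Gamma(\theta)}(x,\cdot)-P^k_{\Gamma(\theta)}(y,\cdot)}\le Ck^{-\beta}(V_\theta(x)+V_\theta(y))^\beta$ for $k\ge1$.
\item[(b)] If $0<p<\beta-1$, then $\sup_t\E V_t^p<\infty$ and $\sup_kP^k_{\Gamma(\theta)}V_\theta^p\le CV_\theta^p$.
\item[(c)] If $(|X_t|^2)_t$ is uniformly integrable, then $\tv{\A^{(t)}-\pi}\to0$, $\theta_t\to\theta_*$ in probability, and the probability of a skip at time $t$ tends to zero.
\end{enumerate}
\end{lemma}

Our main class of targets is the following.

\begin{assumption}
\label{ass:poly}
The function $U$ is $C^2$, and there are $\nu>2$ and $\kappa\in(0,1]$ such that
\[
|\nabla U(x)|\le C\br{x}^{-1},\qquad|\nabla^2U(x)|\le C\br{x}^{-2},\qquad|x\cdot\nabla U(x)-\nu-d|\le C\br{x}^{-\kappa}.
\]
\end{assumption}

Integrating along rays gives $\pi(x)\asymp\br{x}^{-\nu-d}$. Examples are the multivariate Student's t-distributions with $\nu>2$ degrees of freedom, and their finite mixtures. For these targets we take
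\[
V_\theta(x)=1+(x-\mu)^T\Gamma(\theta)^{-1}(x-\mu),\qquad V_*=V_{\theta_*}.
\]
Then $V_\theta(x)\asymp\br{x}^2$ and $|V_\theta(x)-V_{\theta'}(x)|\le C\br{x}^2|\theta-\theta'|$.

\begin{lemma}
\label{lem:monotone}
We always have $V_t\le V_t^-$. If the update at time $t$ is not skipped, then $V_t^--V_t\ge h\eta_t(V_t-1)^2$.
\end{lemma}

\begin{proof}
A skip gives equality. Otherwise \eqref{eq:update} gives $\Gamma_t\succeq(1-\eta_t)(\Gamma_{t-1}+h\eta_tvv^T)$. With $q=V_t^--1$, the Sherman--Morrison formula yields $V_t-1\le q/(1+h\eta_tq)$. Both claims follow.
\end{proof}

In the tails, $P_\gamma-I$ is close to the diffusion generator
\[
L_\gamma g=\tfrac12\gamma\cdot\nabla^2g-\tfrac12\nabla U^T\gamma\nabla g .
\]
The precise statement is also proved at the end.

\begin{lemma}
\label{lem:taylor}
Let Assumption~\ref{ass:poly} hold. Let $w>0$ be nondecreasing on $[1,\infty)$, with $w(\lambda y)\le\lambda^pw(y)$ for $\lambda\ge1$. If $g\in C^3$ and $|\nabla^jg(x)|\le w(\br{x})\br{x}^{-j}$ for all $x$ and $0\le j\le3$, then
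\[
|(P_\gamma-I-L_\gamma)g(x)|+|(\partial P_\gamma-\partial L_\gamma)g(x)|\le C_p\,w(\br{x})\br{x}^{-3}.
\]
\end{lemma}

Put $\alpha=1+\nu/2$, and let $\B F(y)=2yF''(y)-\nu F'(y)$ be the generator of the squared Bessel process of dimension $-\nu$. Direct calculation gives
\[
L_{\Gamma(\theta)}F(V_\theta)=2(V_\theta-1)F''(V_\theta)+[d-(x-\mu)\cdot\nabla U]F'(V_\theta).
\]
Hence, if $p\ge0$ and $|y^jF^{(j)}(y)|\le Cy^p$ for $y\ge1$ and $0\le j\le3$, then
\begin{equation}
P_{\Gamma(\theta)}F(V_\theta)-F(V_\theta)=\B F(V_\theta)+O(V_\theta^{p-1-\kappa/2}).
\label{eq:bessel}
\end{equation}
Since $\B y^\beta=2\beta(\beta-\alpha)y^{\beta-1}$, the monotone drift condition holds for every $\beta\in(1,\alpha)$. Lemma~\ref{lem:stability}(b) gives
\begin{equation}
\sup_t\E\br{X_t}^p<\infty,\qquad P^k_\gamma\br{\cdot}^p(x)\le C\br{x}^p\qquad(0<p<\nu).
\label{eq:moments}
\end{equation}
As $\nu>2$, Lemma~\ref{lem:stability}(c) applies. Finally, take $\beta\in(\nu/2,\alpha)$ in part (a), cap the bound at one, and integrate over $y\sim\pi$. The result is at most $C(\br{x}^2/k)^\beta+Ck^{-\nu/2}$, so
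\begin{equation}
m_k(x):=\sup_{\gamma\in\Y}\tv{P^k_\gamma(x,\cdot)-\pi}\le C\left(1\wedge\frac{\br{x}^2}{1+k}\right)^{\nu/2}.
\label{eq:frozen}
\end{equation}
Any positive definite matrix lies in $\Y$ for suitable $\epsilon$ and $K$. This proves the fixed-covariance entries in the first two rows of Table~\ref{table}.

\section{Lower bounds for targets without a fourth moment}
\label{sec:lower}

Our first result is a lower bound for weak convergence, and therefore also for total variation.

\begin{theorem}
\label{thm:lower}
Let Assumption~\ref{ass:poly} hold with $2<\nu\le4$. Then there is $c>0$ such that, for all large $t$,
\[
\W(\A^{(t)},\pi)\ge c\,\eta_t^{\nu/4}.
\]
If $\nu=4$, then moreover $\W(\A^{(t)},\pi)/\eta_t\to\infty$.
\end{theorem}

We measure tail mass with the increasing functions
\[
\Psi_b(y)=\int_0^{y/b}w^{\nu/2}e^{-w/2}\,dw\ \asymp\ 1\wedge(y/b)^\alpha .
\]
Up to normalization, these are the classical survival probabilities of the squared Bessel process. Differentiation shows that
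\begin{equation}
\frac{d}{db}\Psi_b(y)=\B\Psi_b(y)=-b^{-1}(y/b)^\alpha e^{-y/(2b)}.
\label{eq:heat}
\end{equation}
The tail mass removed by the update at time $s$ is
\[
J_s(b)=\E[\Psi_b(V_s^-)-\Psi_b(V_s)],
\]
which is nonnegative by Lemma~\ref{lem:monotone}. The next lemma shows that these losses are not compensated.

\begin{lemma}
\label{lem:tail}
Let Assumption~\ref{ass:poly} hold. For all $t\ge0$ and $a\ge1$,
\begin{equation}
\E\Psi_a(V_t)\le Ca^{-\nu/2},\qquad\Prob(\br{X_t}^2>a)\le Ca^{-\nu/2}.
\label{eq:tail}
\end{equation}
As $t\to\infty$, uniformly for $\log t\le a\le t^{3/4}$,
\begin{equation}
\E\Psi_a(V_t)=\pi(\Psi_a(V_*))-\sum_{t/2<s\le t}J_s(a+t-s)+o(a^{-\nu/2}).
\label{eq:deficit}
\end{equation}
In the same range, for every fixed Lipschitz function $\zeta$ on $\Theta$, and with $B_a=\Psi_a-\Psi_{2a}$,
\begin{equation}
\E[\zeta(\theta_t)B_a(V_t)]=\zeta(\theta_*)\,\pi(B_a(V_*))+a^{-\nu/2}\left[o(1)+O(a^2\eta_t)\right].
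\label{eq:local}
\end{equation}
\end{lemma}

\begin{proof}
For $b\ge1$, define the residual
\[
e_b(\theta,x)=P_{\Gamma(\theta)}[\Psi_b(V_\theta)](x)-\Psi_{b+1}(V_\theta(x)).
\]
Apply \eqref{eq:bessel} to $b^\alpha\Psi_b$ with $p=\alpha$, and use \eqref{eq:heat}. The second derivative of $\Psi_b(y)$ in $b$ is $O(b^{-\alpha}y^{\alpha-2})$, so
\begin{equation}
|e_b(\theta,x)|\le Cb^{-\alpha}\br{x}^{\nu-\kappa}.
\label{eq:residual}
\end{equation}
Put $b_s=a+t-s$. Telescoping $\zeta(\theta_s)\Psi_{b_s}(V_s)$ from a time $s_0$ gives
\begin{align}
\E[\zeta(\theta_t)\Psi_a(V_t)]
&=\E[\zeta(\theta_{s_0})\Psi_{b_{s_0}}(V_{s_0})]
+\sum_{s_0<s\le t}\E[\zeta(\theta_{s-1})e_{b_s}(\theta_{s-1},X_{s-1})]\nonumber\\
&\quad+\sum_{s_0<s\le t}\E[\zeta(\theta_s)\Psi_{b_s}(V_s)-\zeta(\theta_{s-1})\Psi_{b_s}(V_s^-)].
\label{eq:balance}
\end{align}
First take $\zeta=1$ and $s_0=0$. The first term is $O(a^{-\alpha})$. The first sum is $O(a^{-\nu/2})$ by \eqref{eq:moments} and \eqref{eq:residual}, and the second sum is nonpositive. This proves \eqref{eq:tail}.

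Now take $s_0=\lfloor t/2\rfloor$ and $\log t\le a\le2t^{3/4}$. The first term of \eqref{eq:balance} is $O(t^{-\nu/2})$ by \eqref{eq:tail}. As $b\to\infty$, the function $b^\alpha e_b$ converges locally uniformly to the continuous function $(P_{\Gamma(\theta)}V_\theta^\alpha-V_\theta^\alpha)/\alpha$. Lemma~\ref{lem:stability}(c), together with the uniform integrability supplied by \eqref{eq:moments} and \eqref{eq:residual}, gives
\[
\E[\zeta(\theta_s)e_b(\theta_s,X_s)]=\zeta(\theta_*)\,\pi(e_b(\theta_*,\cdot))+o(b^{-\alpha})\qquad(s,b\to\infty).
\]
By invariance, $\pi(e_b(\theta_*,\cdot))=\pi(\Psi_b(V_*))-\pi(\Psi_{b+1}(V_*))$, and these terms telescope. Since $\pi(\Psi_b(V_*))\le Cb^{-\nu/2}$, the first line on the right of \eqref{eq:balance} equals
\[
\zeta(\theta_*)\,\pi(\Psi_a(V_*))+o(a^{-\nu/2}).
\]
With $\zeta=1$ this is \eqref{eq:deficit}.

For \eqref{eq:local}, subtract \eqref{eq:balance} at $2a$ from \eqref{eq:balance} at $a$. The last sum then involves $F=\Psi_b-\Psi_{b+a}$ with $b=b_s\ge a$. By \eqref{eq:heat},
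\[
|F(y)|+y|F'(y)|\le C\frac ab\left[(y/b)^\alpha\wedge(b/y)\right].
\]
We have $V_s^-\asymp V_s$, $|V_s-V_s^-|\le CV_s|\theta_s-\theta_{s-1}|$ and $|\theta_s-\theta_{s-1}|\le C\eta_sV_s$. Therefore
\[
|\zeta(\theta_s)F(V_s)-\zeta(\theta_{s-1})F(V_s^-)|\le C\eta_s\,a\,\Psi_b(V_s).
\]
By \eqref{eq:tail} and $\nu>2$, the expectations sum to at most
\[
C\eta_ta\sum_{k\ge0}(a+k)^{-\nu/2}\le C\eta_ta^{2-\nu/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first bound $J_s(b)$ from below. Fix $K'\in(\tr S_*,K)$ and a Lipschitz function $\zeta:\Theta\to[0,1]$ that equals one at $\theta_*$ and vanishes when $\tr S>K'$. Since $\pi(B_b(V_*))\ge cb^{-\nu/2}$, equation \eqref{eq:local} provides $u_0\in(0,1)$ such that
\[
\E[\zeta(\theta_s)B_b(V_s)]\ge cb^{-\nu/2}
\]
for all large $s$ and $\log s\le b\le u_0\eta_s^{-1/2}$. By \eqref{eq:tail}, the event $V_s\notin[b/A,Ab]$ contributes at most $Cb^{-\nu/2}/A$ to this expectation, for $1\le A\le b$. Thus, for a fixed large $A$,
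\[
\Prob(\tr S_s\le K',\ b/A\le V_s\le Ab)\ge cb^{-\nu/2}.
\]
On this event $\eta_s|X_s|^2<K-K'$ for large $s$. A skip would give $S_{s-1}=S_s$, and the proposed update would then respect the ceiling. So the update was not skipped, and Lemma~\ref{lem:monotone} gives $V_s^--V_s\ge c\eta_sb^2$. Also $\Psi_b'\ge c/b$ on $[V_s,V_s^-]$. We conclude that
\begin{equation}
J_s(b)\ge c\,\eta_sb^{1-\nu/2}\qquad(\log s\le b\le u_0\eta_s^{-1/2}).
\label{eq:J}
\end{equation}

Fix $u\in(0,u_0)$, and put $a=u\eta_t^{-1/2}$ and $f=\Psi_a(V_*)$. The constants below do not depend on $u$. Keeping only the terms with $a+t-s\le u_0\eta_t^{-1/2}$ in \eqref{eq:deficit}, and using \eqref{eq:J}, we get
\begin{equation}
\pi(f)-\E\Psi_a(V_t)\ge\eta_t^{\nu/4}\left[c\int_u^{u_0}w^{1-\nu/2}dw-o(1)\right].
\label{eq:gain}
\end{equation}

It remains to replace $\Psi_a(V_t)$ by $f(X_t)$. Choose $M\ge1$ with $V_\theta\le MV_{\theta'}$ for all $\theta,\theta'$. The mean value theorem gives
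\[
|\Psi_a(V_t)-f(X_t)|\le C|\theta_t-\theta_*|\,(V_t/a)^\alpha e^{-V_t/(2Ma)}\le C|\theta_t-\theta_*|\,B_{Ma}(V_t).
\]
By \eqref{eq:local} with $\zeta(\theta)=|\theta-\theta_*|$, the expectation of the right side is at most $\eta_t^{\nu/4}[Cu^{2-\nu/2}+o(1)]$. The function $f$ is bounded and Lipschitz uniformly in $a\ge1$. Combining this with \eqref{eq:gain},
\[
\liminf_{t\to\infty}\eta_t^{-\nu/4}\,\W(\A^{(t)},\pi)\ge c\int_u^{u_0}w^{1-\nu/2}dw-Cu^{2-\nu/2}.
\]
As $u\downarrow0$, the right side has a positive limit if $\nu<4$, and tends to infinity if $\nu=4$.
\end{proof}

\section{Matching upper bounds}
\label{sec:upper}

We now show that the exponent in Theorem~\ref{thm:lower} is attained.

\begin{theorem}
\label{thm:upper}
Let Assumption~\ref{ass:poly} hold with $2<\nu\le4$. Then, for all large $t$,
\[
\tv{\A^{(t)}-\pi}\le C\,\eta_t^{\nu/4}(\log t)^4 .
\]
\end{theorem}

In view of \eqref{eq:telescope}, the quantities to control are
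\[
d_k(x)=\sup_{\gamma\in\Y}\ \sup_{|f|\le1}|\partial P^k_\gamma f(x)|,\qquad D_k=\sup_s\E[\br{X_s}^2d_k(X_s)].
\]
Comparing the kernels one step at a time gives only $d_k\le Ck$. The next lemma replaces this by a logarithmic bound, even before the chain has mixed.

\begin{lemma}
\label{lem:sensitivity}
Under Assumption~\ref{ass:poly}, for all $k\ge1$,
\[
d_k(x)\le C\log^2(1+k)\left(1\wedge\frac{\br{x}^2}{k}\right)^{\nu/2-1},\qquad D_k\le Ck^{1-\nu/2}\log^3(1+k).
\]
\end{lemma}

\begin{proof}
Fix $\gamma$ and $|f|\le1$. Write $P=P_\gamma$, let $Q$ be convolution with $\varphi_\gamma$, and put
\[
u_k=P^kf-\pi(f),\qquad\rho_k(x)=\br{x}\wedge\sqrt{1+k}.
\]
By \eqref{eq:frozen}, $|u_k|\le C(1+k)^{-\nu/2}\rho_k^\nu$. The function $\rho_k\ge1$ is 1-Lipschitz. Differentiating the Gaussian density therefore shows that, if $|g|\le\rho_k^p$ with $0\le p\le\nu$, then for $0\le j\le\rho_k(x)^2$ and $|z|\le1$,
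\begin{equation}
|Q^jg(x+z)-Q^jg(x)|\le\frac{C\rho_k(x)^p}{\sqrt{1+j}},\qquad|(\partial Q)Q^jg(x)|\le\frac{C\rho_k(x)^p}{1+j}.
\label{eq:gauss}
\end{equation}
For the second bound, note that $(\partial Q)Q^j=\partial(Q^{j+1})/(j+1)$.

We claim that, for some constant $A$,
\begin{equation}
\sup_{|z|\le1}|u_k(x+z)-u_k(x)|\le A(1+k)^{-\nu/2}\rho_k(x)^{\nu-1}.
\label{eq:gradient}
\end{equation}
We use induction on $k$, with constants $C$ that do not depend on $A$. Suppose \eqref{eq:gradient} holds at index $l$. By chaining, it extends to all $z$ with an additional factor $C\br{z}^\nu$. Assumption~\ref{ass:poly} gives $1-\mathsf a(x,x+z)\le C|z|/\br{x}$, and so
\begin{equation}
|(P-Q)u_l|+|(\partial P-\partial Q)u_l|\le CA(1+l)^{-\nu/2}\rho_l^{\nu-2}.
\label{eq:PQ}
\end{equation}
Let $\delta\in(0,1/4]$, $\rho=\rho_k(x)$ and $n=\lfloor\delta\rho^2\rfloor$. If $n=0$, which includes the case $k=0$, the bound on $|u_k|$ gives \eqref{eq:gradient} at $x$ with constant $C\delta^{-1/2}$. Otherwise $1\le n\le(1+k)/4$, and we use Duhamel's formula
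\begin{equation}
u_k=Q^nu_{k-n}+\sum_{j=0}^{n-1}Q^j(P-Q)u_{k-1-j}.
\label{eq:duhamel}
\end{equation}
By \eqref{eq:gauss} and \eqref{eq:PQ}, the left side of \eqref{eq:gradient} is at most
\[
C(1+k)^{-\nu/2}\left(\frac{\rho^\nu}{\sqrt n}+A\sqrt n\,\rho^{\nu-2}\right)\le C(\delta^{-1/2}+A\delta^{1/2})(1+k)^{-\nu/2}\rho^{\nu-1}.
\]
Choosing $\delta$ small and then $A$ large closes the induction.

Next apply $\partial Q$ to \eqref{eq:duhamel}, use the second bound in \eqref{eq:gauss}, and add \eqref{eq:PQ}. If $n=0$, use the bound on $|u_k|$ instead. We find that $g_k=(\partial P)u_k$ satisfies
\begin{equation}
|g_k|\le C\log(2+k)\,(1+k)^{-\nu/2}\rho_k^{\nu-2}\le\frac{C\log(2+k)}{1+k}.
\label{eq:second}
\end{equation}
Differentiating $\pi P_\gamma=\pi$ gives $\pi(g_l)=0$, and the product rule gives
\begin{equation}
\partial P^kf=\sum_{l=0}^{k-1}P^{k-1-l}g_l.
\label{eq:product}
\end{equation}
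By \eqref{eq:frozen} and the last bound in \eqref{eq:second}, the terms with $l<k/2$ contribute at most $C\log^2(1+k)(1\wedge\br{x}^2/k)^{\nu/2}$. By \eqref{eq:moments}, $P^j\rho_l^{\nu-2}\le C\rho_k^{\nu-2}$ for all $j$ and $l\le k$. The remaining terms therefore contribute at most $C\log(1+k)\,k^{1-\nu/2}\rho_k^{\nu-2}$. This proves the bound on $d_k$. Integrating it with \eqref{eq:tail} proves the bound on $D_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For every $\nu>2$, equations \eqref{eq:frozen} and \eqref{eq:tail} give
\begin{equation}
\sup_s\E\,m_n(X_s)\le Cn^{-\nu/2}\log(1+n).
\label{eq:restart}
\end{equation}
Since $\Y$ is convex, \eqref{eq:telescope} and the mean value theorem show that, for $n\le t/2$,
\[
\tv{\A^{(t)}-\pi}\le Cn^{-\nu/2}\log(1+n)+C\eta_t\sum_{k<n}D_k.
\]
For $\nu\le4$, the sum is at most $Cn^{2-\nu/2}\log^4(1+n)$. Take $n=\lceil\eta_t^{-1/2}\rceil$.
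\end{proof}

\section{The leading error for targets with a fourth moment}
\label{sec:first}

When $\nu>4$, the error has an exact first-order term. From now on, $P$ and $\partial P^k$ without a subscript are evaluated at $\Gamma_*$. Define
\begin{equation}
H(x)=(x-\mu_*)(x-\mu_*)^T-\Sigma_*,\qquad\Lambda=h\sum_{k\ge1}\int H(x)\cdot\partial P^k(x,\cdot)\,\pi(dx).
\label{eq:Lambda}
\end{equation}

\begin{theorem}
\label{thm:first}
Let Assumption~\ref{ass:poly} hold with $\nu>4$. Then $\Lambda$ is a nonzero finite signed measure and
\begin{equation}
\tv{\A^{(t)}-\pi-\eta_t\Lambda}=o(\eta_t).
\label{eq:expansion}
\end{equation}
Consequently $\tv{\A^{(t)}-\pi}\asymp\W(\A^{(t)},\pi)\asymp\eta_t$ for large $t$.
\end{theorem}

We first derive the expansion in a form that also applies to lighter tails.

\begin{proposition}
\label{prop:expansion}
Assume a monotone drift condition and uniform integrability of $(|X_t|^2)_t$. Assume also that $\sum_kD_k<\infty$ and $\sup_s\E\,m_n(X_s)=o(1/n)$. Then the series \eqref{eq:Lambda} converges absolutely in total variation, and \eqref{eq:expansion} holds. If in addition $G=\sum_{j\ge0}P^jH$ converges in $L^1(\pi)$, then for every bounded measurable $g$,
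\begin{equation}
\Lambda(g-Pg)=h\,\pi(G\cdot\partial Pg).
\label{eq:test}
\end{equation}
\end{proposition}

\begin{proof}
Use \eqref{eq:telescope} with $n=\lfloor t/2\rfloor$. The measure $\E P^n_{\Gamma_{t-n}}(X_{t-n},\cdot)$ is within $o(\eta_t)$ of $\pi$. After division by $\eta_t$, the $k$th term of the sum has norm at most $CD_k$.

Fix $k$ and put $s=t-k$. By \eqref{eq:update}, Lemma~\ref{lem:stability}(c) and uniform integrability,
\[
\E\left|\eta_t^{-1}(\Gamma_s-\Gamma_{s-1})-hH(X_s)\right|\to0.
\]
Also $\Gamma_{s-1}$ and $\Gamma_s$ tend to $\Gamma_*$ in probability, and $\A^{(s)}\to\pi$ in total variation. The kernel $\partial P^k_\gamma(x,\cdot)$ is bounded and continuous in $\gamma$, uniformly in $x$. Hence the $k$th term converges in total variation to the $k$th term of \eqref{eq:Lambda}. Dominated convergence in $k$ proves the first two claims.

For the last claim, the product rule gives
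\[
\sum_{k=1}^N(\partial P^k)(g-Pg)=\sum_{j=0}^{N-1}P^j(\partial P)g-(\partial P^N)Pg.
\]
Pair this identity with $H$ under $\pi$. The last term tends to zero because \eqref{eq:Lambda} converges. Reversibility moves each $P^j$ onto $H$, which gives \eqref{eq:test}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Lemma~\ref{lem:sensitivity} and \eqref{eq:restart} verify the hypotheses for \eqref{eq:expansion}. Bounded Lipschitz functions separate finite signed measures, so it remains to prove that $\Lambda\ne0$.

We begin with estimates on $G$. By the Cauchy--Schwarz inequality,
\begin{equation}
|P^jH(x)|\le C\,m_j(x)^{1/2}\left(P^j|H|^2(x)+\pi(|H|^2)\right)^{1/2}.
\label{eq:CS}
\end{equation}
By \eqref{eq:moments} and \eqref{eq:frozen}, this is at most $C\br{x}^2(1\wedge\br{x}^2/(1+j))^{\nu/4}$. Since $\nu>4$, the series for $G$ converges pointwise and in $L^1(\pi)$, and $|G|\le C\br{x}^4$.

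The expression $G(x)\cdot\partial Pg(x)$ is the derivative of $P_\gamma g(x)$ in the direction $G(x)$, so it is invariant under affine changes of coordinates. So is Assumption~\ref{ass:poly}. We may therefore work in coordinates where $\mu_*=0$ and $\Gamma_*=I$.

Put $\delta=\kappa\wedge(\nu/4-1)$. The terms of $G$ with $j>\br{x}^3$ sum to $O(\br{x}^{4-\delta})$. Every term satisfies $P^jH\succeq-\Sigma_*$. By Lemma~\ref{lem:taylor}, $(P-I)|\cdot|^2$ is bounded, so $P^j|\cdot|^2(x)\ge|x|^2/2$ for $j\le c|x|^2$. It follows that
\begin{equation}
G(x)\succeq-C\br{x}^{4-\delta}I,\qquad\tr G(x)\ge c|x|^4-C\br{x}^{4-\delta}.
\label{eq:G}
\end{equation}

We now construct a test function. For $R\ge1$, let
\[
F(y)=-\int_R^\infty\Psi_b(y)\,db,\qquad\omega(x)=\left(1\wedge\br{x}^2/R\right)^{\nu/2}.
\]
Then $\B F=\Psi_R$ by \eqref{eq:heat}, and $|y^jF^{(j)}(y)|\le Cy(1\wedge y/R)^{\nu/2}$ for $0\le j\le4$. Here and below the constants do not depend on $R$. The tails of $\pi$ give
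\begin{equation}
\pi(\br{\cdot}^p\omega)\le CR^{(p-\nu)/2}\qquad(0<p<\nu).
\label{eq:omega}
\end{equation}
Let $Y_\gamma(x)=\det(\gamma)\,x^T\gamma^{-1}x$. Direct calculation gives the exact identity
\begin{equation}
L_\gamma F(Y_\gamma)=\det(\gamma)\left[\Psi_R(Y_\gamma)+(\nu+d-x\cdot\nabla U)F'(Y_\gamma)\right].
\label{eq:adjugate}
\end{equation}
At $\gamma=I$ we have $\partial\det(\gamma)=I$ and $\partial Y_\gamma=T$, where $T(x)=|x|^2I-xx^T\succeq0$. Put $g=F(|x|^2)$ and $\dot g=F'(|x|^2)T$. Differentiating \eqref{eq:adjugate} at $\gamma=I$ and applying Lemma~\ref{lem:taylor} to $g$ and $\dot g$, we obtain
\[
\partial Pg+(P-I)\dot g=\Psi_R(|x|^2)I+\Psi_R'(|x|^2)T+O(\br{x}^{-\kappa}\omega).
\]
The first two terms on the right are positive semidefinite and are $O(\omega)$. Pair the identity with $G$ under $\pi$. Since $\pi(|x|^4\Psi_R(|x|^2))\ge cR^{2-\nu/2}$, equations \eqref{eq:G} and \eqref{eq:omega} give
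\begin{equation}
\pi(G\cdot\partial Pg)+\pi(G\cdot(P-I)\dot g)\ge R^{2-\nu/2}\,(c-CR^{-\delta/2}).
\label{eq:positive}
\end{equation}

Suppose that $\Lambda=0$. Multiply $g$ and $\dot g$ by $\chi(x/n)$, where $\chi$ is smooth, compactly supported and equal to one near the origin. By Lemma~\ref{lem:taylor}, the images of these truncations under $\partial P$ and $P-I$ are bounded uniformly in $n$, and they converge pointwise. Dominated convergence, \eqref{eq:test} and reversibility therefore give
\[
\pi(G\cdot\partial Pg)=0,\qquad\pi(G\cdot(P-I)\dot g)=-\pi(H\cdot\dot g).
\]
But $xx^T\cdot T=0$, so $H\cdot\dot g=-\Sigma_*\cdot\dot g=O(\br{x}^2\omega)$. The left side of \eqref{eq:positive} is then $O(R^{1-\nu/2})$. This is a contradiction for large $R$.
\end{proof}

\section{Example: Weibull-type and Gaussian-type tails}
\label{sec:light}

We now replace Assumption~\ref{ass:poly} by conditions under which every fixed kernel converges faster than any polynomial.

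\begin{assumption}
\label{ass:light}
The function $U$ is $C^2$, with $\min U=0$, and one of the following holds.
\begin{enumerate}
\item[(W)] For some $m\in(0,1)$ and all large $|x|$,
\[
U(x)\asymp|x|^m,\qquad|\nabla U(x)|\asymp|x|^{m-1},\qquad|\nabla^2U(x)|\le C|x|^{m-2}.
\]
\item[(G)] The Hessian of $U$ is bounded, and $U$ is the sum of a strongly convex function and a Lipschitz function.
\end{enumerate}
\end{assumption}

Class (W) contains the targets in the random-walk example of \cite{br}. Class (G) contains Gaussians, finite Gaussian mixtures with a common covariance, and logistic regression posteriors with Gaussian priors.

\begin{theorem}
\label{thm:light}
Under Assumption~\ref{ass:light}, the expansion \eqref{eq:expansion} holds for every $h>0$. For fixed $\pi$ and $\epsilon$, the set of $h$ for which $\Lambda=0$ has no accumulation point in $(0,\infty)$. For every $h$ outside this set, $\tv{\A^{(t)}-\pi}\asymp\W(\A^{(t)},\pi)\asymp\eta_t$ for large $t$.
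\end{theorem}

We first verify a drift condition. Estimates of this kind are well known \cite{br,dfms,fm}.

\begin{lemma}
\label{lem:light}
The monotone drift condition holds for every $\beta>1$, with $V=(1+U)^{(2-m)/m}$ under (W) and $V=1+U$ under (G).
\end{lemma}

\begin{proof}
Monotonicity is immediate because $V$ does not depend on $\theta$. We have $\mathsf a(x,y)V^\beta(y)\le CV^\beta(x)$, so only large $|x|$ need attention. Put $\Delta=U(x+z)-U(x)$ with $z\sim N(0,\gamma)$.

Under (W), let $w=1+U(x)$ and $q=\beta(2-m)/m$. The event $|z|>\log|x|$ contributes less than any negative power of $|x|$. On its complement, $\Delta=\nabla U(x)\cdot z+O(|x|^{m-2}|z|^2)$ and
\[
[(w+\Delta)^q-w^q]e^{-\Delta_+}=qw^{q-1}\left[\Delta-\Delta_+^2+O(\Delta^2/w+|\Delta|^3)\right].
\]
By symmetry of $z$, the bracket integrates to $-(\frac12+o(1))\nabla U^T\gamma\nabla U+O(|x|^{m-2})$. This is at most $-c|x|^{2m-2}$, and $w^{q-1}|x|^{2m-2}\asymp V^{\beta-1}$.

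Under (G), $\Delta=\nabla U(x)\cdot z+O(|z|^2)$ and $|\nabla U(x)|\to\infty$. So $|\Delta|\to\infty$ in probability and $\Prob(\Delta\le-1)\to1/2$, uniformly in $\gamma$. Moves with $\Delta\le-1$ decrease $V^\beta$ by at least $V^{\beta-1}$. Moves with $\Delta>0$ contribute at most
\[
\beta V^{\beta-1}\,\E[\Delta(1+\Delta)^{\beta-1}e^{-\Delta};\Delta>0]=o(V^{\beta-1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:light}]
We have $V\ge c\br{x}$, and all powers of $V$ are $\pi$-integrable. By Lemmas~\ref{lem:stability} and~\ref{lem:light}, all moments of $V(X_t)$ are bounded, and $m_k\le C_\beta V^\beta/(1+k)^\beta$ for every $\beta>1$.

Take $\beta=3$ and consider \eqref{eq:product}, which holds for every $\gamma\in\Y$. For $l<k/2$, the function $g_l$ is bounded by $C$ and has mean zero. For $l\ge k/2$, it satisfies $|g_l|\le CV^3/k^3$. Each term of \eqref{eq:product} is thus at most $CV^3/k^3$, and $D_k\le Ck^{-2}$. By \eqref{eq:CS}, $|P^jH|\le CV^4/(1+j)^2$, so $G$ converges in $L^2(\pi)$. Proposition~\ref{prop:expansion} now gives \eqref{eq:expansion} and \eqref{eq:test}.

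Since $|\partial\varphi_\gamma|\le C\varphi_{2\gamma}$, the operator $\partial P$ is bounded on $L^2(\pi)$. Hence $\Lambda=0$ implies
\begin{equation}
\pi(G\cdot\partial P\tr G)=0.
\label{eq:zero}
\end{equation}
We will show that the left side is analytic in $h$, up to a positive factor, and is not identically zero.

Use linear coordinates in which $\Gamma_*=hI$; they do not depend on $h$. Put $s=1/h$, write $z=y-x$, and define
\[
\D_s(f,g)=\frac12\iint[f(y)-f(x)][g(y)-g(x)]\,(\pi(x)\wedge\pi(y))\,e^{-s|z|^2/2}\,dx\,dy .
\]
Let $\D_s^{ij}$ be the same form with the additional factor $z_iz_j$. If $c_s$ is the Gaussian normalizing constant, then $\pi(f(I-P)g)=c_s\D_s(f,g)$. Thus $u^s=c_sG$ solves
\begin{equation}
\D_s(u^s_{ij},g)=\pi(H_{ij}\,g)\qquad(g\in L^2(\pi)).
\label{eq:weak}
\end{equation}
At $\gamma=I/s$ we have $\partial\varphi_\gamma=\frac s2(szz^T-I)\varphi_\gamma$. The left side of \eqref{eq:zero} is therefore a positive multiple of
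\[
\Phi(s)=\D_s(\tr u^s,\tr u^s)-s\sum_{i,j}\D_s^{ij}(u^s_{ij},\tr u^s).
\]

To prove analyticity, note that in both classes $U$ is a convex function plus a Lipschitz function. Hence
\[
\pi(x)\wedge\pi(y)\le e^{C|z|}\,\pi((x+y)/2).
\]
Splitting an increment at the midpoint and changing variables gives $\D_s(f,f)\le C_s\D_{2s}(f,f)$. Since $\D_s(f,f)$ decreases in $s$, all these forms are equivalent. Complete $L^2(\pi)$ modulo constants in the norm given by $\D_1$. On this Hilbert space, $\D_s$ and $\D_s^{ij}$ are bounded bilinear forms, holomorphic for $\operatorname{Re}s>0$, and $\D_s$ is coercive for real $s>0$. By \eqref{eq:weak} at $s=1$, the functional $g\mapsto\pi(H_{ij}g)$ is bounded. Inversion of bounded operators is analytic, so $u^s$ and $\Phi(s)$ are real analytic on $(0,\infty)$.

Finally, let $s\downarrow0$. Choose a bounded, compactly supported $g$ with $\pi(g\tr H)\ne0$. Then $\D_0(g,g)<\infty$, because $\pi$ is integrable. By \eqref{eq:weak} and the Cauchy--Schwarz inequality,
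\[
\D_s(\tr u^s,\tr u^s)\ge\frac{\pi(g\tr H)^2}{\D_0(g,g)}>0\qquad\text{for all }s>0.
\]
Put $E(s)=\sum_{i,j}\D_s(u^s_{ij},u^s_{ij})\ge0$. Differentiating \eqref{eq:weak} gives
\[
E'(s)=\frac12\sum_{i,j,k}\D_s^{kk}(u^s_{ij},u^s_{ij})\ge0.
\]
Since $|z^TMz|\,|\tr M|\le\sqrt d\,|z|^2|M|^2$ for every matrix $M$, the second term of $\Phi(s)$ has absolute value at most $CsE'(s)$. But $\int_0^1E'(s)\,ds\le E(1)<\infty$, so $\liminf_{s\downarrow0}sE'(s)=0$. Thus $\Phi$ is positive somewhere, and its zeros have no accumulation point in $(0,\infty)$.
\end{proof}

\section{Final discussion}
\label{sec:discussion}

For the targets considered here, the adapted covariance converges and every fixed kernel mixes at a known rate. Nevertheless, the marginal law of the adaptive process converges more slowly, apart possibly from exceptional scale factors in the light-tailed classes. The cause is the dependence of the proposal on the excursion in progress. This suggests a simple design rule when the law of the final draw matters. If adaptation is switched off for the second half of a run of length $t$, then \eqref{eq:restart} bounds the error by $Ct^{-\nu/2}\log t$ under Assumption~\ref{ass:poly}. Our results concern marginal laws, and they do not say that adaptation increases the variance of ergodic averages.

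Several questions remain. The logarithmic factor in Theorem~\ref{thm:upper} is probably unnecessary when $\nu<4$, although Theorem~\ref{thm:lower} shows that some unbounded factor is needed when $\nu=4$. We have not shown that the exceptional set in Theorem~\ref{thm:light} is empty. The exponents and the measure $\Lambda$ do not depend on the ceiling $K$, but the proofs use it, and they do not cover the algorithm without a ceiling or targets with infinite variance.

\appendix
\section*{Supporting technical results}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Suppose $Z\ge0$ and $\E Z^\beta\le w^\beta-cw^{\beta-1}$. Concavity gives $(\E Z^\beta)^{1/\beta}\le w-c'$ with $c'=c/\beta$. By Minkowski's inequality,
\begin{equation}
\E(Z+A+c')^\beta\le(w+A)^\beta\qquad(A\ge0).
\label{eq:minkowski}
\end{equation}

(a) Run two copies $Y_k,Y_k'$ of the fixed chain, and put $W_k=(V_\theta(Y_k)^\beta+V_\theta(Y_k')^\beta)^{1/\beta}$. When $W_k$ exceeds a large constant $\rho$, the drift condition shows that \eqref{eq:minkowski} applies conditionally, with $Z=W_{k+1}$ and $w=W_k$. When $W_k\le\rho$, both copies lie in a fixed bounded set. Their transition laws then dominate a fixed multiple of Lebesgue measure on the unit ball, so they can be made to meet with probability $\delta>0$. In this case the conditional $L^\beta$ norm of $(W_{k+1}+A+c')1\{\text{not met}\}$ is at most $C+(1-\delta)^{1/\beta}A$. This is at most $A$ for all $A\ge A_0$, if $A_0$ is large. Therefore
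\[
(W_k+A_0+c'k)^\beta\,1\{\text{not met by time }k\}
\]
is a supermartingale. The coupling inequality gives (a).

(b) Since $V_{t+1}\le V_{t+1}^-$, inequality \eqref{eq:minkowski} applies conditionally to $V_{t+1}$ whenever $V_t$ exceeds a large constant $\rho$. For $s<t$, let $\Omega_s$ be the event that $s$ is the last time up to $t$ with $V_s\le\rho$. Iterating \eqref{eq:minkowski} gives $\E[(V_t+c'(t-s))^\beta;\Omega_s]\le C$. Hence
\[
\E[V_t^p;\Omega_s]\le C(t-s)^{p-\beta},
\]
which is summable over $s$. The event that $V_s>\rho$ for all $s\le t$ contributes at most $V_0^p$, by \eqref{eq:minkowski} and Jensen's inequality. The event $V_t\le\rho$ contributes at most $\rho^p$. Thus $\E V_t^p\le V_0^p+C$. The same argument applies with $\theta$ fixed.

(c) Let $m_n(x)=\sup_\gamma\tv{P_\gamma^n(x,\cdot)-\pi}$. By (a) and dominated convergence, $m_n\to0$ locally uniformly. By tightness, $\sup_s\E\,m_n(X_s)\to0$. Identity \eqref{eq:telescope} also holds conditionally on $\F_{t-n}$, and the kernels $P_\gamma^k$ are $Ck$-Lipschitz in $\gamma$. So
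\[
\E\tv{\Prob(X_t\in\cdot\mid\F_{t-n})-\pi}\le\sup_s\E\,m_n(X_s)+Cn^2\eta_{t-n}.
\]
This proves convergence in total variation. It also shows that $\E f(X_s)f(X_t)\to0$ as $t-s\to\infty$, for bounded $f$ with $\pi(f)=0$.

Let $\tilde\theta_t=(\tilde\mu_t,\tilde S_t)$ be computed from the same path with no skips. It is a weighted average of $\theta_0$ and the pairs $(X_s,X_sX_s^T)$, with weights $\eta_s\prod_{s<j\le t}(1-\eta_j)\le\eta_t$. The decay of correlations gives $L^2$ convergence of such averages for bounded functions. Truncation and uniform integrability then give $\tilde\theta_t\to\theta_*$ in $L^1$.

Let $N_t$ be the indicator of a skip at time $t$. Then
\begin{equation}
\tilde\theta_t-\theta_t=(1-\eta_t)(\tilde\theta_{t-1}-\theta_{t-1})+\eta_tN_t\left[(X_t,X_tX_t^T)-\theta_{t-1}\right].
\label{eq:skip}
\end{equation}
The constraint $S\succeq\mu\mu^T$ is preserved by every update. A skip therefore means that $(1-\eta_t)\tr S_{t-1}+\eta_t|X_t|^2>K$, which implies $|X_t|^2>\tr S_{t-1}$. By induction $\tr S_t\le\tr\tilde S_t$, and so a skip implies $\tr\tilde S_t>K$. As $K>\tr S_*$, we get $\E N_t\to0$. Uniform integrability and \eqref{eq:skip} now give $\E|\tilde\theta_t-\theta_t|\to0$.
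\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Put $\xi=|z|/\br{x}$ and $w=w(\br{x})$. If $\xi\le1/2$, then $\mathsf a(x,x+z)=1-(\nabla U(x)\cdot z)_++O(\xi^2)$. Taylor's theorem gives
\[
\mathsf a(x,x+z)[g(x+z)-g(x)]=\nabla g\cdot z+\tfrac12z^T\nabla^2g\,z-(\nabla g\cdot z)(\nabla U\cdot z)_++O(w\xi^3).
\]
If $\xi>1/2$, each term in this display is $O(w\xi^{p+3})$. So for all $z$ the remainder is $O(w\br{x}^{-3}\br{z}^{p+3})$. The even part in $z$ of the three main terms is
\[
\tfrac12z^T\nabla^2g\,z-\tfrac12(\nabla g\cdot z)(\nabla U\cdot z).
\]
Integrating against the even functions $\varphi_\gamma$ and $\partial\varphi_\gamma$ gives $L_\gamma g$ and $\partial L_\gamma g$ respectively, with the stated errors.
\end{proof}

\end{document}
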